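\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Hs}{H_{\mathrm{sub}}}
\newcommand{\nk}[1]{\|#1\|_{1,k}}
\newcommand{\ns}[1]{\|#1\|_{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Additive Schwarz for Helmholtz with absorption]
{A short analysis of two-level additive Schwarz preconditioning for
Helmholtz problems with absorption}
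\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graham, Spence and Vainikko bounded the norm and the field of values of the
piecewise-linear finite-element matrix of $-\Delta u-(k^2+\ri\eps)u=f$, with an
impedance boundary condition and $0<|\eps|\lesssim k^2$, after preconditioning by
the two-level additive Schwarz method. We give a short proof of their theorem.
One identity, relating Galerkin projections to orthogonal ones, shows that the
damped preconditioned iteration is a contraction when the subdomains and the
coarse mesh are small enough in terms of $k$, $\eps$ and the overlap. Under their
smallness conditions the resulting bounds contain no powers of $|\eps|/k^2$, and
they hold on every Lipschitz polyhedron, without their approximability assumption
on the adjoint problem. The stated dependence on the overlap requires the coarse
mesh diameter to be at most comparable to the subdomain diameter. We show that
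this implicit restriction is needed, and give a corrected factor for the
remaining case.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron
with boundary $\Gamma$. We study the iterative solution of finite-element
approximations of
\begin{equation}\label{eq:bvp}
-\Delta u-(k^2+\ri\eps)u=f\quad\text{in }\Omega,\qquad
\partial u/\partial n-\ri\eta u=g\quad\text{on }\Gamma .
\end{equation}
This problem models waves in lossy media, and underlies shifted-Laplacian
preconditioners for the case $\eps=0$. Write $A_\eps$ for its $P1$ Galerkin
matrix, and $B_\eps^{-1}$ for the two-level additive Schwarz preconditioner with
subdomain diameter $\Hs$, overlap $\delta$ and coarse mesh diameter $H$. Graham,
Spence and Vainikko \cite{GSV} gave an analysis of $B_\eps^{-1}A_\eps$ that is
explicit in $k$ and $\eps$. The purpose of this paper is to prove their main
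theorem more simply.

\subsection{Summary of the main results}
We assume that $k\ge k_0>0$, $0<|\eps|\lesssim k^2$ and $|\eta|\lesssim k$, that
$\eta$ satisfies the sign condition in \eqref{eq:standing}, and that the
subdomains are shape regular with finite overlap (see \S\ref{sec:dd}). Put
\begin{equation}\label{eq:kappa}
\gamma:=\frac{|\eps|}{k^2},\qquad
\kappa:=1+\frac H\delta\max\Big\{1,\frac H{\Hs}\Big\},
\end{equation}
and let $D_k$ be the Gram matrix of the $k$-weighted $H^1$ inner product. In the
usual situation $H\lesssim\Hs$ we have $\kappa\sim1+H/\delta$. With $\kappa$
standing for $1+H/\delta$, \cite[Theorem 5.6]{GSV} states that
$\|B_\eps^{-1}A_\eps\|_{D_k}\lesssim\gamma^{-1}$, and that
\begin{equation}\label{eq:gsv}
|\langle\bV,B_\eps^{-1}A_\eps\bV\rangle_{D_k}|\gtrsim
\frac{\gamma^2}{\kappa}\,\|\bV\|_{D_k}^2
\qquad\text{if}\quad
k\Hs\le\mathcal C_1\frac{\gamma}{\kappa},\quad
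kH\le\mathcal C_1\frac{\gamma^3}{\kappa^{2}},
\end{equation}
for a small constant $\mathcal C_1$. The proof there assumes that the coarse
space approximates adjoint solutions well (Assumption~\ref{ass} below), which is
verified for convex polygons by $H^2$ regularity.

Theorem~\ref{thm:main} gives the same norm bound, and a constant $\tau>0$ such that
\begin{equation}\label{eq:contr}
\|I-\tau B_\eps^{-1}A_\eps\|_{D_k}^2\le1-\tau^2/\kappa
\end{equation}
whenever $\kappa\,k\Hs$ and $\kappa^{3/2}\gamma^{-3}kH$ are sufficiently small.
No approximability assumption is needed. If Assumption~\ref{ass} does hold, it is
enough that $\kappa\,k\Hs$ and $\kappa\gamma^{-1}kH$ be small. Inequality
\eqref{eq:contr} implies \eqref{eq:gsv}, even without the factor $\gamma^2$. It
also gives at once the convergence of $D_k$-weighted GMRES and, by
transposition, the results for right preconditioning.

In \cite{GSV}, $H$ and $\Hs$ are allowed to be unrelated. When $H\gg\Hs$,
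however, \eqref{eq:gsv} can fail with $1+H/\delta$ in place of $\kappa$
(Remark~\ref{rem:kappa}). This is the reason for the maximum in \eqref{eq:kappa}.

\subsection{How the results are obtained}
The preconditioned matrix represents a sum $Q=\sum_\ell Q_\ell$ of Galerkin
projections. If $P_\ell$ is the orthogonal projection with the same range as
$Q_\ell$, then
\begin{equation}\label{eq:id}
2\re(v,Q_\ell v)_{1,k}=\nk{P_\ell v}^2+\nk{Q_\ell v}^2-\nk{P_\ell v-Q_\ell v}^2 .
\end{equation}
After summation over $\ell$, the first term on the right controls $v$, by the
classical theory for the Laplacian, and the second controls $Qv$. The third is
small, because the Helmholtz form and the inner product differ only in
lower-order terms. Since this error enters squared, it is absorbed directly by
the other two terms, and no prior bound on the $Q_\ell$ is required. The whole
argument is the proof of Theorem~\ref{thm:low}. It replaces the domain and
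boundary remainder estimates and the optimisation over free exponents in
\cite[Lemmas 4.14--4.16 and Theorem 4.17]{GSV}.

Under Assumption~\ref{ass}, a brief duality argument (Lemma~\ref{lem:dual})
finishes the proof. Lemmas~\ref{lem:shift} and~\ref{lem:free} serve only to
remove that assumption. They use an elementary translation argument in place of
$H^2$ regularity. Its rate $(kH)^{1/3}$ is just what the condition on $kH$ in
\eqref{eq:gsv} can accommodate.

No result of \cite{GSV} is assumed. We quote only the Lax--Milgram lemma and the
standard trace, Friedrichs, inverse and interpolation inequalities.

\subsection{Literature review}
Schwarz theory for indefinite problems goes back to Cai and Widlund \cite{CW}.
Their framework was adapted in \cite{GSV}, and then in \cite{BDGST} for Maxwell's
equations. The closest later work is that of Graham and Spence \cite{GS} and of
Dolean, Fry and Langer \cite{DFL}, both for Dirichlet problems. These papers work
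with stability bounds for the individual Galerkin projections, estimate the norm
and the field of values separately, and apply a GMRES estimate of Elman type
\cite{EES}. The bounds in \cite[Theorem 3.1]{GS} already involve no coercivity
constant, given a hypothesis on the coarse Galerkin error. For impedance
conditions, \cite[\S1.4]{GS} refers back to \cite[Lemmas 4.15 and 4.16]{GSV}.

Comparing with the projections of a positive definite form is an established
idea; see \cite{BKP,GP} and, for the $k$-weighted inner product, \cite{DFL}. What
shortens the proof here is to make the comparison through \eqref{eq:id}, with the
domain and boundary terms measured in a single weak norm. The arguments for
Lemma~\ref{lem:coer} and Theorem~\ref{thm:up} are those of \cite{GSV}.
Lemma~\ref{lem:split} is the classical splitting of Dryja and Widlund
\cite{DW,TW}, and Lemma~\ref{lem:lions} is Lions' lemma \cite{Li}. Lemmas
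\ref{lem:dual} and \ref{lem:free} are Aubin--Nitsche arguments, the first as in
\cite[Lemma 4.10]{GSV}. Lemma~\ref{lem:shift} adapts Savar\'e's variational
translation method \cite{Sa}, together with a shifted mollifier of the kind used
in \cite{EG}. Schatz and Wang \cite{SW} avoid regularity assumptions by
compactness, which gives no rate.

\section{Variational formulation}

Inner products are linear in their first argument, and $(\cdot,\cdot)$ and
$\|\cdot\|$ refer to $L^2(\Omega)$. On $H^1(\Omega)$ define
\begin{align*}
(v,w)_{1,k}&:=(\nabla v,\nabla w)+k^2(v,w),\\
a(v,w)&:=(\nabla v,\nabla w)-(k^2+\ri\eps)(v,w)-\ri\eta(v,w)_{L^2(\Gamma)},\\
b(v,w)&:=(v,w)_{1,k}-a(v,w)=(2k^2+\ri\eps)(v,w)+\ri\eta(v,w)_{L^2(\Gamma)} .
\end{align*}
Thus $a$ is the sesquilinear form of \eqref{eq:bvp}. Let $z$ be the square root
of $k^2+\ri\eps$ with $\im z>0$. As in \cite{GSV}, we assume throughout that
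\begin{equation}\label{eq:standing}
k\ge k_0>0,\qquad0<|\eps|\lesssim k^2,\qquad|\eta|\lesssim k,\qquad
\re(\overline z\eta)\ge0 .
\end{equation}
The last two conditions hold for $\eta=z$ and for
$\eta=\operatorname{sign}(\eps)k$. The constants $c$, $C$ and those hidden in
$\lesssim$ and $\sim$ depend only on $\Omega$, $k_0$, shape regularity and the
constants in our assumptions. They do not depend on $k,\eps,\eta$, the mesh
diameters, or the size, overlap and number of the subdomains.

The form $b$ is controlled by the weak inner product
\[
(v,w)_*:=k^2(v,w)+k(v,w)_{L^2(\Gamma)} .
\]
We write $\ns{\cdot}$ for its norm, and $\|\cdot\|_{*,U}$ when both integrals are
restricted to a set $U\subset\overline\Omega$.

\begin{lemma}[Continuity]\label{lem:cont}
For $v,w\in H^1(\Omega)$,
\begin{gather}
\ns v^2\lesssim k\|v\|\,\nk v\le\nk v^2,\label{eq:weak}\\
|b(v,w)|\lesssim\|v\|_{*,U}\ns w\qquad\text{if $w$ and its trace vanish outside $U$.}
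\label{eq:b}
\end{gather}
In particular, $|a(v,w)|\lesssim\nk v\nk w$.
\end{lemma}

\begin{proof}
The multiplicative trace inequality
$\|v\|_{L^2(\Gamma)}^2\lesssim\|v\|\,\|v\|_{H^1(\Omega)}$
\cite[Theorem 1.5.1.10]{Gr} and $k\ge k_0$ give \eqref{eq:weak}. The
Cauchy--Schwarz inequality and \eqref{eq:standing} give \eqref{eq:b}.
\end{proof}

\begin{lemma}[Coercivity]\label{lem:coer}
With $\Theta:=-\overline z/|z|$, we have
$\im(\Theta a(v,v))\gtrsim\gamma\nk v^2$ for all $v\in H^1(\Omega)$.
\end{lemma}

\begin{proof}
Since $k^2+\ri\eps=z^2$,
\[
\im\big(-\overline z\,a(v,v)\big)=(\im z)\big(\|\nabla v\|^2+|z|^2\|v\|^2\big)
+\re(\overline z\eta)\|v\|_{L^2(\Gamma)}^2 .
\]
Now use $|z|\sim k$ and $|\eps|=2|\re z|\im z\le2|z|\im z$.
\end{proof}

\section{Domain decomposition}\label{sec:dd}

Let $\cV_0\subset\cV^h$ be the continuous $P1$ spaces on two nested, conforming,
shape-regular simplicial meshes of $\Omega$, of diameters $H$ and $h$. Cover
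$\overline\Omega$ by subdomains $\Omega_1,\dots,\Omega_N$, each the interior,
relative to $\overline\Omega$, of a union of fine elements. Let $\cV_\ell$
consist of the functions in $\cV^h$ that vanish outside $\Omega_\ell$. We make
the usual assumptions.
\begin{itemize}
\item \emph{Shape.} The $\Omega_\ell$ have diameter $\sim\Hs$, are uniformly
Lipschitz after dilation by $\Hs^{-1}$, and satisfy
$|\partial\Omega_\ell\setminus\Gamma|\sim\Hs^{d-1}$.
\item \emph{Finite overlap.} Each subdomain meets a bounded number of others.
\item \emph{Overlap of width $\delta$.} There are $\chi_\ell\in\cV_\ell$ with
$0\le\chi_\ell\le1$, $\sum_{\ell=1}^N\chi_\ell=1$ and
$|\nabla\chi_\ell|\lesssim\delta^{-1}$. The gradient of $\chi_\ell$ vanishes
outside the layer $S_\ell\subset\Omega_\ell$ of points within distance $C\delta$
of $\partial\Omega_\ell$.
\end{itemize}
The third is the standard working form of a uniform overlap condition
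\cite[Chapter 3]{TW}. The first gives the Friedrichs inequality, and hence, by
\eqref{eq:weak},
\begin{equation}\label{eq:fried}
\|w\|\lesssim\Hs\|\nabla w\|,\qquad\ns w^2\lesssim k\Hs\nk w^2
\qquad(w\in\cV_\ell,\ \ell\ge1).
\end{equation}
The second, with the Cauchy--Schwarz inequality at each point, gives
\begin{equation}\label{eq:finite}
\sum_{\ell=1}^N\|v\|_{*,\Omega_\ell}^2\lesssim\ns v^2,\qquad
\Big\|\sum_{\ell=0}^Nw_\ell\Big\|_{1,k}^2\lesssim\sum_{\ell=0}^N\nk{w_\ell}^2
\qquad(v\in H^1(\Omega),\ w_\ell\in\cV_\ell).
\end{equation}

If $v,w\in\cV^h$ have nodal vectors $\bV,\bW$, the matrices $A_\eps$ and $D_k$
are defined by
\[
a(v,w)=\bW^*A_\eps\bV,\qquad
(v,w)_{1,k}=\bW^*D_k\bV=:\langle\bV,\bW\rangle_{D_k}.
\]
Both are symmetric, and $D_k$ is real. For $\ell=0,\dots,N$, let $R_\ell$ be the
real matrix whose rows are the nodal vectors of the hat functions spanning
$\cV_\ell$. The preconditioner is
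\begin{equation}\label{eq:B}
B_\eps^{-1}:=\sum_{\ell=0}^NR_\ell^T(R_\ell A_\eps R_\ell^T)^{-1}R_\ell ,
\end{equation}
where the inverses exist by Lemma~\ref{lem:coer}.

\section{Theory of the additive Schwarz method}

We start with the classical splitting for the Laplacian. Its proof is included
in order to track the dependence on $H/\Hs$.

\begin{lemma}[Stable splitting]\label{lem:split}
Every $v\in\cV^h$ can be written as $\sum_{\ell=0}^Nv_\ell$, with
$v_\ell\in\cV_\ell$ and
$\sum_{\ell=1}^N\|\nabla v_\ell\|^2\lesssim\kappa\|\nabla v\|^2$.
\end{lemma}

\begin{proof}
Let $v_0\in\cV_0$ be the Scott--Zhang interpolant of $v$ \cite{SZ}, so that
$w:=v-v_0$ satisfies $\|w\|+H\|\nabla w\|\lesssim H\|\nabla v\|$. For $\ell\ge1$
let $v_\ell$ be the fine-mesh nodal interpolant of $\chi_\ell w$. On each fine
element, subtract from $\chi_\ell$ its value at a vertex and use the inverse
inequality. This gives
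\[
\|\nabla v_\ell\|^2\lesssim\|\nabla w\|_{L^2(\Omega_\ell)}^2
+\delta^{-2}\|w\|_{L^2(S_\ell)}^2 .
\]
Moreover,
\[
\|w\|_{L^2(S_\ell)}^2\lesssim\delta\Big(\|w\|_{L^2(\Omega_\ell)}
\|\nabla w\|_{L^2(\Omega_\ell)}+\Hs^{-1}\|w\|_{L^2(\Omega_\ell)}^2\Big).
\]
This is trivial if $\delta\gtrsim\Hs$. Otherwise $S_\ell$ is covered by
boundedly many Lipschitz charts. Each is filled by parallel segments
$J\subset\Omega_\ell$ of length $\sim\Hs$ that meet $S_\ell$ in length
$\lesssim\delta$, and we integrate
$\sup_J|w|^2\le|J|^{-1}\int_J|w|^2+2\int_J|w||\nabla w|$ across the segments.
Summing over $\ell$ gives the factor
$1+H/\delta+H^2/(\delta\Hs)\sim\kappa$.
\end{proof}

For $\ell=0,\dots,N$, let $P_\ell:H^1(\Omega)\to\cV_\ell$ be the
$(\cdot,\cdot)_{1,k}$-orthogonal projection. Define
$Q_\ell:H^1(\Omega)\to\cV_\ell$ and $Q$ by
\begin{equation}\label{eq:Q}
a(v-Q_\ell v,w)=0\quad\text{for all }w\in\cV_\ell,\qquad
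Q:=\sum_{\ell=0}^NQ_\ell .
\end{equation}
Sums without limits run over $\ell=0,\dots,N$.

\begin{theorem}[Upper bound]\label{thm:up}
For all $v\in H^1(\Omega)$, $\nk{Qv}\lesssim\gamma^{-1}\nk v$.
\end{theorem}

\begin{proof}
By \eqref{eq:finite}, coercivity, \eqref{eq:Q} and continuity,
\[
\gamma\nk{Qv}^2\lesssim\sum\im\big(\Theta a(Q_\ell v,Q_\ell v)\big)
=\im\big(\Theta a(v,Qv)\big)\lesssim\nk v\nk{Qv}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lions}
If $k\Hs\le1$, then $\nk v^2\lesssim\kappa\sum\nk{P_\ell v}^2$ for all
$v\in\cV^h$.
\end{lemma}

\begin{proof}
Take the splitting of Lemma~\ref{lem:split}. By \eqref{eq:fried},
$\nk{v_\ell}\lesssim\|\nabla v_\ell\|$ for $\ell\ge1$. Applying
\eqref{eq:finite} to $v-v_0$, we deduce that
$\sum\nk{v_\ell}^2\lesssim\kappa\nk v^2$. Hence
\[
\nk v^2=\sum(P_\ell v,v_\ell)_{1,k}
\lesssim\Big(\sum\nk{P_\ell v}^2\Big)^{1/2}\kappa^{1/2}\nk v.\qedhere
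\]
\end{proof}

We measure the quality of the coarse space by the least $\sigma\ge0$ such that
\begin{equation}\label{eq:sigma}
\ns e^2\le\sigma\nk e^2\qquad\text{for all }e\in(I-Q_0)\cV^h .
\end{equation}
It is the coarse counterpart of $k\Hs$ in \eqref{eq:fried}. The next theorem is
the heart of the paper.

\begin{theorem}[Lower bound]\label{thm:low}
There are constants $c_0,\tau>0$ such that, if $\kappa(k\Hs+\sigma)\le c_0$, then
\begin{equation}\label{eq:low}
2\re(v,Qv)_{1,k}\ge\tau\big(\nk{Qv}^2+\kappa^{-1}\nk v^2\big)
\qquad\text{for all }v\in\cV^h .
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta:=k\Hs+\sigma$, $e_\ell:=v-Q_\ell v$ and
$d_\ell:=P_\ell v-Q_\ell v=P_\ell e_\ell$. Since $a(e_\ell,d_\ell)=0$,
\[
\nk{d_\ell}^2=(e_\ell,d_\ell)_{1,k}=b(e_\ell,d_\ell)
\lesssim\|e_\ell\|_{*,\Omega_\ell}\ns{d_\ell},
\]
where $\Omega_0:=\overline\Omega$. For $\ell=0$ the first factor on the right is
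small, by \eqref{eq:sigma}. For $\ell\ge1$ the second is small, by
\eqref{eq:fried}. Estimating the other factor by \eqref{eq:weak}, we get
\begin{align*}
\nk{d_0}^2&\lesssim\sigma\big(\nk v^2+\nk{Q_0v}^2\big),\\
\nk{d_\ell}^2&\lesssim k\Hs\big(\|v\|_{*,\Omega_\ell}^2+\nk{Q_\ell v}^2\big),
\qquad\ell\ge1 .
\end{align*}
By \eqref{eq:finite}, therefore,
$\sum\nk{d_\ell}^2\le C\theta\big(\nk v^2+\sum\nk{Q_\ell v}^2\big)$.

Identity \eqref{eq:id} holds because
$(v,Q_\ell v)_{1,k}=(P_\ell v,Q_\ell v)_{1,k}$. We sum it over $\ell$ and apply
Lemma~\ref{lem:lions}, which is allowed if $c_0\le1$:
\[
2\re(v,Qv)_{1,k}\ge\Big(\frac c\kappa-C\theta\Big)\nk v^2
+(1-C\theta)\sum\nk{Q_\ell v}^2 .
\]
Since $\theta\le c_0/\kappa\le c_0$, for small $c_0$ the two coefficients are at
least $c/(2\kappa)$ and $1/2$. The second inequality in \eqref{eq:finite} now
gives \eqref{eq:low}.
\end{proof}

It remains to bound $\sigma$. Write $\dist$ for distance in the norm
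$\nk{\cdot}$. For $e\in(I-Q_0)\cV^h$, \eqref{eq:Q} and continuity give
\begin{equation}\label{eq:AN}
|a(e,\phi)|\lesssim\nk e\dist(\phi,\cV_0)\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
We first use this under the hypothesis \cite[Assumption 4.6]{GSV}, which in
variational form reads as follows.

\begin{assumption}[Adjoint approximability]\label{ass}
If $f\in L^2(\Omega)$ and $\phi\in H^1(\Omega)$ satisfy $a(w,\phi)=(w,f)$ for all
$w\in H^1(\Omega)$, then $\dist(\phi,\cV_0)\lesssim\gamma^{-1}H\|f\|$.
\end{assumption}

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{ass}, $\sigma\lesssim\gamma^{-1}kH$.
\end{lemma}

\begin{proof}
Take $f=e$. Then $\|e\|^2=a(e,\phi)\lesssim\gamma^{-1}H\nk e\|e\|$ by
\eqref{eq:AN}. Insert the resulting bound on $\|e\|$ in \eqref{eq:weak}.
\end{proof}

This completes the analysis in the setting of \cite{GSV}. The next two lemmas
bound $\sigma$ without Assumption~\ref{ass}.

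\begin{lemma}[Approximation on a Lipschitz domain]\label{lem:shift}
If $\phi\in H^1(\Omega)$ satisfies $|(w,\phi)_{1,k}|\le\ns w$ for all
$w\in H^1(\Omega)$, then $\dist(\phi,\cV_0)\lesssim(kH)^{1/3}$.
\end{lemma}

\begin{proof}
Taking $w=\phi$ gives $\nk\phi\lesssim1$. So we may assume that $kH$, and with it
$H$, is below a small constant.

\emph{Translation.} By the cone property, $\overline\Omega$ is covered by
finitely many open sets $U_j$, with vectors $n_j$, such that
$x+t(n_j+y)\in\Omega$ for $x\in\Omega\cap U_j$, $|y|\le1$ and $0\le t\le t_0$.
Let $X:=\sum_j\zeta_jn_j$, where the $\zeta_j\in C_c^\infty(U_j)$ are nonnegative
and sum to $1$ on $\overline\Omega$. For small $t\ge0$ and $|y|\le1$, the map
$x\mapsto x+t(X(x)+y)$ is injective, with Jacobian matrix $I+O(t)$. It sends
$\Omega$ into itself, as one sees by making the displacements
$t\zeta_j(x)(n_j+y)$ one at a time. Define
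\[
u_y(x):=\phi\big(x+H(X(x)+y)\big)-\phi(x),\qquad x\in\Omega,\ |y|\le1 .
\]
A change of variables gives $\nk{\phi+u_y}^2\le(1+CH)\nk\phi^2$, and integration
in $t\in[0,H]$ gives $\|u_y\|\lesssim H\|\nabla\phi\|\lesssim H$. By the
hypothesis and \eqref{eq:weak},
\[
\nk{u_y}^2=\nk{\phi+u_y}^2-\nk\phi^2-2\re(u_y,\phi)_{1,k}
\lesssim H+\big(kH\nk{u_y}\big)^{1/2}.
\]
Hence $\nk{u_y}\lesssim H^{1/2}+(kH)^{1/3}\lesssim(kH)^{1/3}$, uniformly in $y$.

\emph{Averaging.} Fix a smooth $\rho$ with compact support in the unit ball and
$\int\rho=1$. Put
\[
\psi(x):=\phi(x)+\int\rho(y)u_y(x)\,dy
=H^{-d}\int_\Omega\rho\Big(\frac{\xi-x}H-X(x)\Big)\phi(\xi)\,d\xi .
\]
Then $\nk{\psi-\phi}\lesssim(kH)^{1/3}$. Differentiating the last integral and
using $\int\nabla\rho=0$, we find
\[
\nabla\psi(x)=-\big(H^{-1}I+DX(x)\big)^T\int\nabla\rho(y)\,u_y(x)\,dy .
\]
Therefore
$|\psi|_{H^2(\Omega)}\lesssim H^{-1}\sup_y\|u_y\|_{H^1(\Omega)}
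\lesssim H^{-1}(kH)^{1/3}$. Nodal interpolation on the coarse mesh now gives
$\dist(\psi,\cV_0)\lesssim(H+kH^2)|\psi|_{H^2(\Omega)}\lesssim(kH)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:free}
Whether or not Assumption~\ref{ass} holds,
$\sigma\lesssim\gamma^{-2}(kH)^{2/3}$.
\end{lemma}

\begin{proof}
Given $e\in(I-Q_0)\cV^h$, let $\phi$ solve $a(w,\phi)=(w,e)_*$ for all
$w\in H^1(\Omega)$. By the Lax--Milgram lemma and \eqref{eq:weak}, $\phi$ exists
and $\ns\phi\lesssim\nk\phi\lesssim\gamma^{-1}\ns e$. Since $\gamma\lesssim1$,
\[
|(w,\phi)_{1,k}|=|(w,e)_*+b(w,\phi)|\lesssim\gamma^{-1}\ns e\ns w .
\]
Lemma~\ref{lem:shift}, applied to a multiple of $\phi$, and \eqref{eq:AN} give
\[
\ns e^2=a(e,\phi)\lesssim\gamma^{-1}(kH)^{1/3}\nk e\ns e.\qedhere
\]
\end{proof}

\section{Matrices and convergence of GMRES}

If $v\in\cV^h$ has nodal vector $\bV$, then \eqref{eq:Q} says that $Q_\ell v$ has
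nodal vector $R_\ell^T(R_\ell A_\eps R_\ell^T)^{-1}R_\ell A_\eps\bV$. Thus
$B_\eps^{-1}A_\eps$ is the matrix of $Q$ on $\cV^h$, and the results above can be
read as matrix estimates in the $D_k$ inner product.

\begin{theorem}[Left preconditioning]\label{thm:main}
Assume \eqref{eq:standing} and the conditions of \S\ref{sec:dd}, and let
$\gamma,\kappa$ be given by \eqref{eq:kappa}.

\textup{(i)} For all $H$ and $\Hs$,
$\|B_\eps^{-1}A_\eps\|_{D_k}\lesssim\gamma^{-1}$.

\textup{(ii)} There are constants $c_1,\tau>0$ with the following property.
Suppose that $k\Hs\le c_1/\kappa$, and that either
\begin{itemize}
\item[(a)] $kH\le c_1\gamma^3/\kappa^{3/2}$, or
\item[(b)] $kH\le c_1\gamma/\kappa$ and Assumption~\ref{ass} holds.
\end{itemize}
Then \eqref{eq:contr} holds. Consequently $\|B_\eps^{-1}A_\eps\|_{D_k}\le2/\tau$,
and
\begin{equation}\label{eq:fov}
\re\langle\bV,B_\eps^{-1}A_\eps\bV\rangle_{D_k}\ge
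\frac{\tau}{2\kappa}\|\bV\|_{D_k}^2\qquad\text{for all }\bV .
\end{equation}
In particular, \eqref{eq:gsv} holds for a sufficiently small $\mathcal C_1$.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:up}. For small $c_1$, Lemma~\ref{lem:free} in case
(a), or Lemma~\ref{lem:dual} in case (b), gives $\kappa(k\Hs+\sigma)\le c_0$. By
Theorem~\ref{thm:low},
\[
\nk{v-\tau Qv}^2=\nk v^2-2\tau\re(v,Qv)_{1,k}+\tau^2\nk{Qv}^2
\le(1-\tau^2/\kappa)\nk v^2 ,
\]
which is \eqref{eq:contr}. The norm bound follows by the triangle inequality, and
\eqref{eq:fov} by dropping the term $\tau^2\nk{Qv}^2$. Finally,
$\gamma\lesssim1\le\kappa$. So for small $\mathcal C_1$ the conditions in
\eqref{eq:gsv} imply those of case (a), and \eqref{eq:fov} implies the bound in
\eqref{eq:gsv}.
\end{proof}

\begin{theorem}[Right preconditioning]\label{thm:right}
Theorem~\ref{thm:main} remains true with $A_\eps B_\eps^{-1}$ in place of
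$B_\eps^{-1}A_\eps$ and $D_k^{-1}$ in place of $D_k$.
\end{theorem}

\begin{proof}
Since $D_k$ is real and symmetric, every matrix $M$ satisfies
\[
\|M^T\|_{D_k^{-1}}=\|(D_k^{1/2}MD_k^{-1/2})^T\|_2=\|M\|_{D_k}.
\]
By \eqref{eq:B}, $(B_\eps^{-1}A_\eps)^T=A_\eps B_\eps^{-1}$. So (i) and
\eqref{eq:contr} carry over, and the other bounds follow from \eqref{eq:contr} as
before.
\end{proof}

\begin{corollary}[GMRES convergence]
Under the hypotheses of Theorem~\ref{thm:main}\textup{(ii)}, apply GMRES to
$B_\eps^{-1}A_\eps$ in the inner product induced by $D=D_k$, or to
$A_\eps B_\eps^{-1}$ in that induced by $D=D_k^{-1}$. Then the residuals satisfy
\[
\|\br^m\|_D\le(1-\tau^2/\kappa)^{m/2}\|\br^0\|_D .
\]
\end{corollary}

\begin{proof}
For a system matrix $M$, GMRES minimises $\|p(M)\br^0\|_D$ over polynomials $p$
of degree at most $m$ with $p(0)=1$. Take $p(t)=(1-\tau t)^m$.
\end{proof}

\begin{remark}[The factor $\kappa$]\label{rem:kappa}
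The overlap width enters the proofs only through Lemma~\ref{lem:split}. Hence
$\kappa$ may be replaced by any number $\ge1$ for which that lemma is true. In
particular, $1+H/\delta$ may be used whenever the splitting estimate quoted in
the proof of \cite[Lemma 4.1]{GSV} is valid.

It cannot be used in general. Take uniform meshes on the unit square,
$k=\eps=\eta=1$, and subdomains with $\delta\sim\Hs\le H$. Let $u\ne0$ be a
rescaled copy of a fixed smooth function, compactly supported inside one coarse
triangle and $L^2$-orthogonal to affine functions. Then $Q_0u=0$ and
$\|\Delta u\|+\|u\|\lesssim H^{-1}\nk u$. For $w\in\cV_\ell$ with $\ell\ge1$,
integration by parts and \eqref{eq:fried} give
\[
|a(u,w)|+|(u,w)_{1,k}|\lesssim m_\ell\nk w,\qquad
m_\ell:=\Hs\big(\|\Delta u\|_{L^2(\Omega_\ell)}+\|u\|_{L^2(\Omega_\ell)}\big).
\]
By coercivity $\nk{Q_\ell u}\lesssim m_\ell$, and so
\[
|(u,Qu)_{1,k}|\lesssim\sum_{\ell=1}^Nm_\ell^2\lesssim(\Hs/H)^2\nk u^2 .
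\]
By Theorem~\ref{thm:up}, the same bound holds for the fine-mesh interpolant of
$u$ when $h$ is small enough. Now fix $H/\Hs$ large, and then take $H$ so small
that the conditions in \eqref{eq:gsv} hold. The bound just obtained rules out a
lower bound of order $(1+H/\delta)^{-1}\sim\Hs/H$. It agrees with
\eqref{eq:fov}, since here $\kappa^{-1}\sim(\Hs/H)^2$.
\end{remark}

\end{document}
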